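\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tail}{\bar{\nu}}

\title{Tabular Policy Optimization with Pooled Clipping:\\ Sharp Worst-Case Rates and Exponential Gains from Sample Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy improvement methods reuse samples in order to learn faster than Proximal Policy Optimization (PPO) while keeping its stability. The analysis behind Generalized PPO supports a constant-factor speedup. We show that the gain in the number of updates can be exponential, and that it depends on the tail of the replay weights. We consider finite discounted Markov decision processes with exact advantages and a uniform initial policy. We enforce the clipping range as a constraint, and take probability ratios relative to the weighted mixture of past policies. For every nonincreasing sequence of replay weights and every clipping parameter, we determine the leading exponent of the worst-case optimality gap. Without reuse, or with any fixed finite window, reaching a constant accuracy can take a number of updates that is exponential in the effective horizon. A finite window fails to converge on some problem exactly when the clipping parameter exceeds an explicit threshold. Adding an arbitrarily small polynomial tail to the weights makes the number of updates nearly linear in the horizon and independent of the number of states.
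\end{abstract}

\section{Introduction}

A reinforcement learning method that is trained on a real system should improve steadily and should not waste data. Proximal Policy Optimization (PPO) \cite{ppo} addresses the first requirement by clipping probability ratios, but it discards each batch after one update. Queeney, Paschalidis and Cassandras \cite{geppo} proposed Generalized PPO (GePPO) to address both. Their method weights the data of recent policies and adapts the clipping range to these data.

Their analysis measures speed by the total variation distance that the policy may travel per sample. By this measure a uniform replay window gains a factor of less than two, and the best weights vanish outside a short window. Distance traveled, however, is a proxy for progress toward an optimal policy. It remains to ask how quickly clipped updates reach an optimal policy, and how much sample reuse can change this.

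We answer both questions for an idealized update. The problem is tabular, the initial policy is uniform, and advantages are exact unless stated otherwise. At every state, the update maximizes the surrogate objective over the clipping range. With sample reuse, this range is defined by the mixture of past policies under nonincreasing weights, which we call \emph{pooled clipping}. Our main contributions are as follows:
\begin{enumerate}
\item We show that a finite window can be exponentially slow. There are deterministic two-action problems with $2n+1$ states and effective horizon $n$ on which the idealized PPO update earns less than $1\%$ of the optimal return for $\Omega(2^n)$ updates. Every fixed finite window leaves a constant gap for $\Omega(2^n)$ updates.
\item We determine the leading exponent of the worst-case optimality gap for all nonincreasing weights and all clipping parameters. This includes the exact threshold at which a finite window loses convergence.
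\item We show that weights with a polynomial tail need only $O(H\log H)$ updates for a fixed accuracy, where $H$ is the effective horizon and the number of actions and algorithm parameters are fixed. The tail can be so small that the mean age and effective sample size of the data barely change.
\end{enumerate}

The mechanism is the following. An action can look bad only because later decisions have not yet been learned. PPO shrinks its probability geometrically, so an action that was suppressed for $t$ updates needs at least about $t$ more to recover. These delays compound along a trajectory. Under pooled clipping, old policies keep the range of the action open, and a polynomial tail reduces the recovery time to $O(\log t)$. We also give results for the clipped objective without the constraint, including the original GePPO objective on two-action problems.

\section{Related work}

\paragraph{Policy improvement and clipping}

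Conservative Policy Iteration \cite{cpi} introduced the improvement bounds that underlie trust region methods \cite{trpo,cpo}. Queeney et al.\ \cite{geppo} connected clipping to a total variation trust region, and Ao et al.\ \cite{brrl} study policy optimization under explicit ratio bounds. Wang et al.\ \cite{trgppo} observed that ratio clipping restricts unlikely actions and can trap PPO in bandit problems. The same observation motivates a larger upper clipping threshold in \cite{dapo}. We quantify how this effect compounds over a horizon.

Natural policy gradient has a convergence bound that is polynomial in the horizon \cite{akl}, and Huang et al.\ \cite{huang} prove global convergence for versions of PPO-Clip implemented by mirror descent. The closest lower bound that we know is due to Li et al.\ \cite{softmax}, who show that softmax policy gradient can take exponential time. We share with them the idea of compounding delays along a chain of states. Their delays come from small gradients, whereas ours occur when every trust region problem is solved exactly.

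\paragraph{Sample reuse}

GePPO was extended to other trust region methods in \cite{gpi}, where the weights again balance effective sample size against distance traveled. Hilton et al.\ \cite{hilton} separate the policy that defines the clipping range from the policy that generates the data, and Montenegro et al.\ \cite{montenegro} derive further improvement bounds for PPO with reuse. Taking ratios relative to a mixture of sampling distributions goes back to the balance heuristic \cite{veach}. To our knowledge, worst-case convergence rates have not previously been characterized in terms of the replay weights.

\paragraph{Delay equations}

The probability of a single action obeys a linear delay inequality. The link between positive solutions of such equations and positive characteristic roots is classical \cite{erbe,gyori}, and our growth estimate uses the reproductive value of population dynamics \cite{fisher}. We prove the versions that we need.

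\section{Preliminaries}

\paragraph{Reinforcement learning framework}

We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, rewards in $[0,1]$, initial distribution $\rho_0$, and discount rate $\gamma\in(0,1)$. The effective horizon is $H=1/(1-\gamma)$. We multiply all returns by $1-\gamma$, so that the objective $J(\pi)$ and the value functions $V^\pi,Q^\pi$ lie in $[0,1]$. The optimal values are $J^*$ and $V^*$, and $d^\pi$ is the normalized discounted state visitation distribution.

For a sequence of policies $\pi_k$, we write $V_k$, $Q_k$ and $A_k=Q_k-V_k$ for their value and advantage functions. The optimality gap and the surrogate gain are
\[
\Delta_k=\|V^*-V_k\|_\infty,\qquad h_k(s)=\sum_a\pi_{k+1}(a\mid s)A_k(s,a).
\]
If $P_{k+1}$ is the transition matrix of $\pi_{k+1}$, the Bellman equations give
\begin{equation}\label{eq:bellman}
V_{k+1}-V_k=\sum_{t\ge0}(\gamma P_{k+1})^t h_k,
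\qquad
V^*(s)-\max_aQ_k(s,a)\le\gamma\Delta_k .
\end{equation}

\paragraph{Replay weights}

The data of $\pi_{k-i}$ receive weight $\nu_i$, where $\nu_0\ge\nu_1\ge\cdots\ge0$ and $\sum_i\nu_i=1$. The \emph{window} $M\le\infty$ is the number of nonzero weights, and the \emph{tail} is $\tail(t)=\sum_{i\ge t}\nu_i$ for real $t$. The on-policy case is $M=1$. Throughout, $\pi_0$ is uniform and $\pi_j=\pi_0$ for $j<0$. Thus the initial policy has total weight $\tail(k)$ at update $k$.

\paragraph{Generalized Proximal Policy Optimization}

Fix a clipping parameter $\epsilon\in(0,1)$. For data generated by a policy $\pi'$, GePPO clips the ratio $\pi/\pi'$ to within $\epsilon$ of $\pi_k/\pi'$. Up to a constant, the expected clipped objective at a state $s$ is
\[
F_k(\pi,\pi';s)=\sum_{a:\,\pi'(a\mid s)>0}\min\Big\{\big(\pi(a\mid s)-\pi_k(a\mid s)\big)A_k(s,a),\ \epsilon\,\pi'(a\mid s)\,|A_k(s,a)|\Big\}.
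\]
The GePPO objective is the sum over states of
\begin{equation}\label{eq:original}
\sum_i\nu_i\,d^{\pi_{k-i}}(s)\,F_k(\pi,\pi_{k-i};s).
\end{equation}
The improvement bound of \cite{geppo} penalizes the average total variation distance from the new policy to the past policies. This leads to the rule $\epsilon=\epsilon^{\mathrm{PPO}}/\E_{i\sim\nu}[i+1]$. The effective sample size is proportional to $1/\sum_i\nu_i^2$.

\section{Clipping mechanism}

\paragraph{Pooled clipping}

The clipped objective is a heuristic for keeping ratios inside their range, and its maximizers can lie far outside that range. We study the update that enforces the range, and return to the unconstrained objective in Section~\ref{sec:soft}. We apply the clipping rule of GePPO to a single pooled behavior policy.

\begin{definition}[Pooled Clipping]\label{def:update}
Let $\mu_k=\sum_i\nu_i\pi_{k-i}$. At every state $s$, the \emph{pooled update} chooses a distribution $\pi_{k+1}(\cdot\mid s)$ that maximizes $\sum_a\pi(a\mid s)Q_k(s,a)$ subject to
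\begin{equation}\label{eq:range}
|\pi(a\mid s)-\pi_k(a\mid s)|\le\epsilon\,\mu_k(a\mid s)\qquad\text{for all }a.
\end{equation}
Ties are broken arbitrarily. We call the case $M=1$ the \emph{PPO update}.
\end{definition}

Constraint \eqref{eq:range} says that $\pi/\mu_k$ stays within $\epsilon$ of $\pi_k/\mu_k$. It implies that each update moves at most $\epsilon/2$ in total variation at every state. Hence the average distance to past policies is at most $\frac\epsilon2\E_{i\sim\nu}[i+1]$, as the rule of \cite{geppo} requires. Since $\pi_k$ is feasible, we also have $h_k\ge0$, and \eqref{eq:bellman} gives $V_{k+1}\ge V_k+h_k$. All value functions therefore improve monotonically.

Our upper bounds rest on the following property.

\begin{lemma}\label{lem:two}
For every pooled update, state $s$ and action $a$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\pi_{k+1}(a\mid s)\ge\pi_k(a\mid s)+\epsilon\mu_k(a\mid s)$;
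\item[(ii)] $h_k(s)\ge\epsilon\nu_0A_k(s,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\paragraph{Connection to delay equations}

The fastest growth and decay allowed by \eqref{eq:range} are described by the equations
\begin{equation}\label{eq:roots}
g=1+\epsilon\sum_i\nu_ig^{-i},\qquad \lambda=1-\epsilon\sum_i\nu_i\lambda^{-i}.
\end{equation}
The first has a unique root $g>1$. The second has a root in $(0,1)$ exactly when $\epsilon$ is at most the \emph{critical clipping parameter}
\[
\epsilon_c=\sup_{0<z<1}\frac{1-z}{\sum_i\nu_iz^{-i}},
\]
where the fraction is zero if the series diverges. In that case $\lambda$ denotes the largest such root. For the PPO update, $g=1+\epsilon$, $\lambda=1-\epsilon$ and $\epsilon_c=1$.

\begin{lemma}\label{lem:delay}
Let $(x_k)_{k\in\mathbb Z}$ take values in $[0,1]$ and be constant for $k\le0$. Write $m_k=\sum_i\nu_ix_{k-i}$ and $C_0=1/\nu_0+\epsilon/(g-1)$.
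\begin{enumerate}
\item[(a)] If $x_{k+1}\le x_k+\epsilon m_k$ for $t\le k<t+n$, then $x_{t+n}\le C_0g^nm_t$. If instead $x_{k+1}\ge x_k+\epsilon m_k$ for these $k$, then $x_{t+n}\ge g^nx_t/C_0$.
\item[(b)] If $\epsilon\le\epsilon_c$ and $x_{k+1}\ge x_k-\epsilon m_k$ for all $k\ge0$, then $x_{k+1}\ge\lambda x_k$ for all $k$.
\item[(c)] Let $x_0>0$ and $x_{k+1}=\max\{0,x_k-\epsilon m_k\}$ for all $k\ge0$. If $\epsilon\le\epsilon_c$, then $m_k\le\lambda^{k+o(k)}$. If $\epsilon>\epsilon_c$, then $x_k=0$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Above the critical parameter, a suppressed action reaches probability zero. It can then return only through the weight of old policies.

\section{Worst-case convergence rates}

\paragraph{Finite windows}

Our first result does not depend on pooling. Consider any method that starts from the uniform policy and has the following properties at every state of a two-action MDP, for some $\Gamma>1$ and $M<\infty$:
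\begin{enumerate}
\item[(C1)] If action $a$ is strictly worse than the other action under each of $Q_0,\dots,Q_k$, then $\pi_{k+1}(a\mid s)\le(1-\epsilon)\pi_k(a\mid s)$.
\item[(C2)] Always, $\pi_{k+1}(a\mid s)\le\Gamma\max_{0\le i<M}\pi_{k-i}(a\mid s)$.
\end{enumerate}
Both hold with $\Gamma=1+\epsilon$ if the right-hand side of \eqref{eq:range} is replaced by any number between $\epsilon\min_{i<M}\pi_{k-i}(a\mid s)$ and $\epsilon\max_{i<M}\pi_{k-i}(a\mid s)$. Indeed, in (C1) the probability of $a$ has only decreased from $1/2$, so the ranges of both actions allow a move of $\epsilon\pi_k(a\mid s)$. This covers the intersection, the average and the union of the $M$ clipping ranges of GePPO. A larger upper clipping threshold only changes $\Gamma$.

\begin{theorem}\label{thm:finite}
Suppose that (C1) and (C2) hold, and let $b=1+\log\frac1{1-\epsilon}/\log\Gamma$. There is $c=c(\epsilon,\Gamma,M)>0$ such that, for all large $n$, some deterministic MDP with $2n+1$ states, two actions and $H=n$ satisfies
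\[
J^*-J(\pi_k)\ge c\qquad\text{for all }k<c\,b^n.
\]
For the PPO update and any $\eta\in(0,1)$, the MDP can be chosen so that $J^*\ge1/4$ and $J(\pi_k)\le\eta J^*$ for all $k<c(\epsilon,\eta)\,b^n$. If $\Gamma=1+\epsilon$, then $b>2$.
\end{theorem}

\begin{proof}
We build a chain in which the optimal action at each state looks worse until its successor has recovered. Each state multiplies the elapsed time by about $b$. See the Appendix for a full proof.
\end{proof}

In contrast, a total variation trust region of radius $\epsilon/2$ at every state allows a step of size $\epsilon/2$ toward the greedy policy, so \eqref{eq:bellman} gives $\Delta_k\le(1-\epsilon/(2H))^k$. The clipping range lies inside this trust region, but optimizing over it can be exponentially slower.

\paragraph{General replay weights}

Fix $\gamma$, $\epsilon$, $\nu$ and an integer $A_{\max}\ge2$. Let $G(k)$ be the supremum of $J^*-J(\pi_k)$ under pooled updates, taken over all finite MDPs with discount rate $\gamma$ and at most $A_{\max}$ actions, and over all ways of breaking ties. Our main result describes $G(k)$ as $k\to\infty$.

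\begin{theorem}[Worst-Case Rate of Pooled Clipping]\label{thm:main}
Exactly one of the following cases applies.
\begin{enumerate}
\item[(a)] If $\epsilon\le\epsilon_c$, then
\[
G(k)=k^{-\kappa+o(1)},\qquad \kappa=\frac{\log(1/\gamma)}{\log\big(1+\log(1/\lambda)/\log g\big)}.
\]
\item[(b)] If $\epsilon>\epsilon_c$ and $M<\infty$, then there is a deterministic two-action MDP on which $\inf_k\,(J^*-J(\pi_k))>0$.
\item[(c)] If $\epsilon>\epsilon_c$ and $M=\infty$, then $G(k)=\gamma^{(1+o(1))N(k)}$, where $N(k)=\max\{j:t_j\le k\}$ and
\[
t_0=0,\qquad t_{j+1}=t_j+1+\frac{\log(1/\tail(t_j))}{\log g}.
\]
\end{enumerate}
The lower bounds use deterministic two-action MDPs and hold for every way of breaking ties.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:two} and~\ref{lem:delay} show that the gap contracts by almost $\gamma$ in the time that a fully suppressed action needs to recover. On a suitable chain, each such contraction requires a full recovery. See the Appendix for a full proof.
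\end{proof}

In the worst case, pooled clipping therefore behaves like value iteration on a slow clock, and the replay weights set the speed of the clock. Table~\ref{tab:rates} gives examples. In particular, a finite window converges to the optimal return on every finite MDP if and only if $\epsilon\le\epsilon_c$.

\begin{table}[h]
\centering
\caption{Worst-case optimality gap after $k$ pooled updates.}\label{tab:rates}
\medskip
\begin{tabular}{ll}
\toprule
Replay weights & $G(k)$\\
\midrule
Finite window, $\epsilon>\epsilon_c$ & bounded away from zero\\
Finite window, $\epsilon\le\epsilon_c$ (including PPO) & $k^{-\kappa+o(1)}$\\
$\tail(t)=\exp(-(1+o(1))t^\beta)$, $0<\beta<1$ & $\gamma^{(1+o(1))\,k^{1-\beta}\log g/(1-\beta)}$\\
$\tail(t)=t^{-\alpha+o(1)}$, $\alpha>0$ & $\gamma^{(1+o(1))\,k\log g/(\alpha\log k)}$\\
\bottomrule
\end{tabular}
\end{table}

The experiments of \cite{geppo} use $\gamma=0.995$. With $\epsilon=0.2$, the PPO update then has $\kappa\approx0.0063$. Their weights $\nu=(0.4,0.3,0.2,0.1)$ with $\epsilon=0.1$ fall under case (a), and give $\kappa\approx0.0058$.

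\section{Sample efficiency analysis}

\paragraph{Number of updates}

Every update consumes a new batch, so we measure efficiency by the number of updates. The next bound is nonasymptotic and allows errors in the critic.

\begin{theorem}\label{thm:poly}
Let $M=\infty$, and compute the pooled updates from estimates with $\|\widehat Q_k-Q_k\|_\infty\le\xi$. Then, on every finite MDP and for every $K$,
\[
\Delta_K\le\exp\Big(-\frac{\epsilon\nu_0}{H}\Big\lfloor\frac K{D_K}\Big\rfloor\Big)+\frac{2D_KH^2\xi}{\nu_0},
\qquad
D_K=2+\bigg\lfloor\frac{\log\big(|\mathcal A|/(\epsilon\,\tail(K))\big)}{\log(1+\epsilon\nu_0)}\bigg\rfloor.
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\paragraph{Balancing stability and speed}

The tail enters Theorem~\ref{thm:poly} only through its logarithm, so very little weight on old policies is needed.

\begin{corollary}\label{cor:tail}
Given nonincreasing weights $\nu'$ and $\zeta\in(0,1]$, let
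\[
\nu_i=(1-\zeta)\nu'_i+\frac{4\zeta}{(i+1)(i+2)(i+3)}.
\]
Then $\E_{i\sim\nu}[i+1]=(1-\zeta)\E_{i\sim\nu'}[i+1]+2\zeta$ and $\sum_i\nu_i^2\le(1-\zeta)\sum_i(\nu_i')^2+\frac23\zeta$. With exact advantages, pooled updates reach $\Delta_K\le\delta$, for any $\delta\in(0,1)$, after
\[
K=O\Big(L\log\frac{2|\mathcal A|L}{\zeta}\Big)\ \text{ updates,}\qquad\text{where } L=\frac{H\log(e/\delta)}{(\epsilon\nu_0)^2}.
\]
\end{corollary}

\begin{proof}
See the Appendix.
\end{proof}

For example, take $\nu'=(0.4,0.3,0.2,0.1)$ and $\zeta=0.01$. The mean age is unchanged, so the rule of \cite{geppo} gives the same clipping parameter, and the effective sample size falls by less than $2\%$. For a small fixed accuracy, the worst-case number of pooled updates falls from $\Omega(2^H)$ to $O(H\log H)$. The two statistics that \cite{geppo,gpi} use to select weights therefore do not determine the worst-case speed of pooled clipping.

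A logarithmic loss in the exponent is unavoidable. The rule for $\epsilon$ requires a finite mean age, which forces $t\,\tail(t)\to0$. Theorem~\ref{thm:main} then gives $G(k)\ge\exp(-O(k/\log k))$, and the weights of Corollary~\ref{cor:tail} attain this order.

The gain comes from a slowly decaying floor on the clipping range. A floor can also be imposed directly, as in a total variation trust region. In that case the ratio to the current policy can change by an unbounded amount, whereas \eqref{eq:range} keeps the change in the ratio to the pooled behavior policy within $\epsilon$.

\section{Unconstrained clipped objectives}\label{sec:soft}

Finite and infinite windows also differ when the constraint is dropped. We consider the original objective \eqref{eq:original} and its pooled version $F_k(\pi,\mu_k;s)$. Each is maximized exactly, at every state, over all action distributions.

\begin{theorem}\label{thm:soft}
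Consider finite MDPs in which $\rho_0$ has full support.
\begin{enumerate}
\item[(a)] Let $M<\infty$, and always select a maximizer closest to $\pi_k$ in total variation. For every $\epsilon\in(0,1)$ and either objective, there is a two-action MDP on which $\inf_k\,(J^*-J(\pi_k))>0$.
\item[(b)] Let $M=\infty$. Every sequence of maximizers of the pooled objective satisfies the bound of Theorem~\ref{thm:poly} with $\xi=0$. On two-action MDPs, every sequence of maximizers of the original objective satisfies $\Delta_k\le(1-\epsilon/(2H))^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\section{Conclusion}

We have determined the worst-case convergence exponent of tabular policy optimization with pooled clipping for all nonincreasing replay weights. A fixed finite window is either exponentially slow in the horizon or fails to converge. A small polynomial tail gives a nearly linear dependence on the horizon, with the same bound on the size of each update.

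Several limitations remain. The results concern exactly solved tabular updates, and do not describe stochastic gradient training of neural networks. They are worst-case statements, and the upper bounds count updates without the cost of estimating advantages. Pooling is also a modification of GePPO. If the ratio to every past policy had to remain in its own range, the feasible set would lie inside that of PPO, and Theorem~\ref{thm:finite} would apply for every window. For the original unconstrained objective, we have proved fast convergence only with two actions. The case of more actions is open.

\appendix
\section*{Appendix}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:two}}

\begin{proof}
We omit the state and allow an arbitrary vector $q$ in place of $Q_k$. Let $u=\pi_{k+1}-\pi_k$. The constraints are $\sum_{a'}u(a')=0$ and
\[
-\min\{\pi_k(a'),\epsilon\mu_k(a')\}\le u(a')\le\epsilon\mu_k(a').
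\]
Suppose that (i) fails. Let $\theta$ be the largest value of $q$ among actions that are below their upper bound, so $\theta\ge q(a)$.

Actions with $q(a')>\theta$ are at their upper bound, and hence have $u(a')\ge0$. Actions with $q(a')<\theta$ are at their lower bound, since otherwise we could profitably move mass to an action of value $\theta$. Because $\mu_k\ge\nu_0\pi_k$, these actions have $u(a')\le-\epsilon\nu_0\pi_k(a')$. Therefore
\begin{equation}\label{eq:gain}
\langle u,q\rangle=\sum_{a'}u(a')(q(a')-\theta)\ge\epsilon\nu_0\sum_{a'}\pi_k(a')(\theta-q(a'))_+\ge\epsilon\nu_0\big(q(a)-\langle\pi_k,q\rangle\big).
\end{equation}
For $q=Q_k$, this is (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:delay}}

We first justify the statements about \eqref{eq:roots}. The right-hand side of the first equation is continuous and nonincreasing on $[1,\infty)$, and equals $1+\epsilon$ at $1$. This gives a unique $g>1$.

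The second equation is $\psi(\lambda)=\epsilon$, where $\psi(z)=(1-z)/\sum_i\nu_iz^{-i}$. The case $\nu_0=1$ is immediate. Otherwise, $\psi$ is upper semicontinuous and tends to zero at both ends of $(0,1)$, so it attains its supremum at some $z_*$. If $\psi(z_*)\ge\epsilon$, then $\psi$ is continuous on $[z_*,1]$, and a largest root exists. If $\psi(z_*)<\epsilon$, there is no root.

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
(a) Define
\[
w_j=\sum_{i\ge j}\nu_ig^{j-i-1},\qquad W_k=x_k+\epsilon\sum_{j\ge1}w_jx_{k-j}.
\]
The identities $gw_j=\nu_j+w_{j+1}$ and $g=1+\epsilon\nu_0+\epsilon w_1$ give
\[
W_{k+1}-gW_k=x_{k+1}-x_k-\epsilon m_k.
\]
Since $\nu$ is nonincreasing, $w_j\le\nu_j/(g-1)$. Together with $x_k\le m_k/\nu_0$, this gives $x_k\le W_k\le C_0m_k$. The first claim follows.

For the second claim, let $x'_k=0$ for $k<t$, let $x'_t=x_t$, and let $x'_{k+1}=x'_k+\epsilon m'_k$ for $k\ge t$. By induction, $x_k\ge x'_k$ for $k\le t+n$. The relations above also apply to $x'$, so $W'_{t+n}=g^nx_t$. Since $x'$ is nondecreasing, $W'_{t+n}\le C_0m'_{t+n}\le C_0x'_{t+n}$.

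(b) The claim holds for $k<0$. If it holds before time $k$, then $x_{k-i}\le\lambda^{-i}x_k$ for all $i$. Hence $x_{k+1}\ge(1-\epsilon\sum_i\nu_i\lambda^{-i})x_k=\lambda x_k$.

(c) Once the sequence reaches zero, it stays there. Suppose that it never does. The ratios $z_k=x_{k+1}/x_k$ equal $1$ for $k<0$, and
\[
z_k=1-\epsilon\sum_i\nu_i\prod_{l=1}^iz_{k-l}^{-1}\qquad(k\ge0).
\]
By induction they are nonincreasing, so they have a limit $z\le1-\epsilon$. If $\nu_0=1$, then $z=1-\epsilon$. Otherwise $\nu_1>0$, and $z_{k+1}>0$ forces $z_k>\epsilon\nu_1$. In both cases $z>0$, and monotone convergence shows that $z$ solves the second equation in \eqref{eq:roots}.

This is impossible if $\epsilon>\epsilon_c$. If $\epsilon\le\epsilon_c$, part (b) shows that the sequence stays positive, and $z\le\lambda$ because $\lambda$ is the largest root. Thus $\epsilon m_k=x_k-x_{k+1}\le x_k\le\lambda^{k+o(k)}$.
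\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

All of our lower bounds use the following chain, with parameters $\delta_j\in(0,1]$. State $0$ is absorbing and pays $1$ at every step. Each state $j\in\{1,\dots,n\}$ has two actions:
\begin{itemize}
\item \emph{go} pays $0$ and moves to state $j-1$;
\item \emph{stop} pays $\gamma^j(1-\delta_j)$ and moves to an absorbing state that pays the same amount at every step.
\end{itemize}
Unless stated otherwise, the initial state is $n$. With our normalization, $V^*(j)=\gamma^j$.

Write $x_j(k)=\pi_k(\mathrm{go}\mid j)$ and $\ell_j(k)=1-V_k(j)/\gamma^j$. Then $\ell_0=0$ and
\begin{equation}\label{eq:loss}
\ell_j(k)=(1-x_j(k))\,\delta_j+x_j(k)\,\ell_{j-1}(k),\qquad J^*-J(\pi_k)=\gamma^n\ell_n(k).
\end{equation}
Moreover, $Q_k(j,\mathrm{stop})-Q_k(j,\mathrm{go})=\gamma^j(\ell_{j-1}(k)-\delta_j)$.

\begin{lemma}\label{lem:chain}
Let $j_0,\sigma_{j_0}\ge0$ be integers such that $\ell_{j_0}(k)>\delta_{j_0+1}$ for $0\le k<\sigma_{j_0}$. For $j>j_0$, let $p_j\in(0,1)$ satisfy $\delta_{j+1}<(1-p_j)\delta_j$, and define
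\[
\sigma_j=\inf\{k\ge\sigma_{j-1}:x_j(k)>p_j\}.
\]
Then, for every $j>j_0$, go is strictly worse at state $j$ for $k<\sigma_{j-1}$, and $\ell_j(k)\ge(1-p_j)\delta_j$ for $k<\sigma_j$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $k<\sigma_{j-1}$, the assumption or the induction hypothesis gives $\ell_{j-1}(k)>\delta_j$. Hence go is strictly worse, and $\ell_j(k)\ge\delta_j$ by \eqref{eq:loss}. For $\sigma_{j-1}\le k<\sigma_j$, we have $x_j(k)\le p_j$, and \eqref{eq:loss} gives $\ell_j(k)\ge(1-p_j)\delta_j$.
\end{proof}

The \emph{standard prefix} of length $n_0$ is the choice $j_0=\sigma_0=0$, $p_j=1/2$ for $j\le n_0$, and $\delta_j=3^{1-j}$ for $j\le n_0+1$. Suppose that a method never raises the probability of an action that has always been strictly worse. Then $x_j(\sigma_{j-1})\le1/2$, so $\sigma_j\ge\sigma_{j-1}+1$ on the prefix. It follows that
\begin{equation}\label{eq:prefix}
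\sigma_{n_0}\ge n_0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $\eta\in(0,1)$. After a prefix of length $n_0$, to be specified below, set
\[
p_{n_0+i}=\frac\eta{8i^2},\qquad\delta_{n_0+i+1}=(1-2p_{n_0+i})\,\delta_{n_0+i}\qquad(i\ge1).
\]
Since $\sum_i2p_{n_0+i}\le\eta/2$, we have $(1-p_n)\delta_n\ge(1-\eta/2)\delta_{n_0+1}$ for $n>n_0$.

Let $j=n_0+i$. By Lemma~\ref{lem:chain} and (C1), $x_j(k)\le(1-\epsilon)^k$ for $k\le\sigma_{j-1}$. By (C2), the maximum of $x_j$ over the last $M$ times grows by a factor of at most $\Gamma$ per update. If $\sigma_j$ is finite, it follows that
\[
p_j<x_j(\sigma_j)\le\Gamma^{\sigma_j-\sigma_{j-1}}(1-\epsilon)^{\sigma_{j-1}-M}.
\]
Hence, in all cases,
\[
\sigma_j\ge b\,\sigma_{j-1}-e_i,\qquad e_i=(b-1)M+\frac{\log(8i^2/\eta)}{\log\Gamma}.
\]
Let $t=\lceil1+\sum_{i\ge1}e_ib^{-i}\rceil$, which does not depend on $n_0$. If $\sigma_{n_0}\ge t$, this recursion gives $\sigma_n\ge b^{n-n_0}$. Lemma~\ref{lem:chain} then yields
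\begin{equation}\label{eq:slow}
\ell_n(k)\ge(1-\eta/2)\,\delta_{n_0+1}\qquad\text{for }k<b^{n-n_0}.
\end{equation}

For the first claim, take $\eta=1/2$ and the standard prefix of length $n_0=t$. Since $\gamma^n=(1-1/n)^n\ge1/4$, the claim follows from \eqref{eq:loss}, \eqref{eq:prefix} and \eqref{eq:slow}.

For the PPO update, instead set $\delta_j=1$ for $j\le n_0$. Stop has value zero at these states, so it is always strictly worse, and its probability is exactly $(1-\epsilon)^k/2$. Therefore
\[
\ell_{n_0}(k)=1-\big(1-(1-\epsilon)^k/2\big)^{n_0}.
\]
Set $\delta_{n_0+1}=1-\eta/2$, and choose $n_0$ so large that $\ell_{n_0}(k)>\delta_{n_0+1}$ for all $k<t$. Lemma~\ref{lem:chain} applies with $j_0=n_0$ and $\sigma_{n_0}=t$. Now \eqref{eq:slow} gives $\ell_n(k)\ge1-\eta$, which means $J(\pi_k)\le\eta J^*$.

Finally, $1/(1-\epsilon)>1+\epsilon$, so $b>2$ when $\Gamma=1+\epsilon$.
\end{proof}

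\subsection{Proof of Theorem~\ref{thm:main}}

We treat cases (a) and (c) together. For real $t$, define
\[
\Lambda(t)=\begin{cases}\max\{t,0\}\log(1/\lambda)&\text{in case (a)},\\ \log(1/\tail(t))&\text{in case (c)},\end{cases}
\qquad R(t)=1+\frac{\Lambda(t)}{\log g}.
\]
The function $R$ is finite, nondecreasing and unbounded. Let $t_0=0$, $t_{j+1}=t_j+R(t_j)$, and $N(k)=\max\{j:t_j\le k\}$. In case (a) the recursion is affine, and
\[
N(k)=\frac{\log k}{\log(1+\log(1/\lambda)/\log g)}+O(1).
\]
In both cases it therefore suffices to prove $G(k)=\gamma^{(1+o(1))N(k)}$. We first show that bounded perturbations do not change the speed of this clock.

\begin{lemma}\label{lem:clock}
Let $C\ge0$, and let $u_j$ increase to infinity.
\begin{enumerate}
\item[(a)] If $u_{j+1}\le u_j+R(u_j+C)+C$ for all $j$, then $N(u_j)\le(1+o(1))j$.
\item[(b)] If $u_{j+1}\ge u_j+R(u_j-C)-C$ for all $j$, then $N(u_j)\ge(1-o(1))j$.
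\end{enumerate}
\end{lemma}

\begin{proof}
Fix $n\ge1$, and consider indices $i$ so large that $R(t_i-C)\ge(n+2)C$.

(a) Suppose that $u_j\le t_i$. Since $R$ is nondecreasing, induction on $l$ gives
\[
u_{j+l}+(n+1-l)C\le t_{i+1+l}\qquad(0\le l\le n).
\]
In particular, $u_{j+n}\le t_{i+n+1}$. Iterating gives $\limsup_jN(u_j)/j\le(n+1)/n$.

(b) Suppose that $u_j\ge t_i$. In the same way,
\[
u_{j+1+l}\ge t_{i+l}+(n+1-l)C\qquad(0\le l\le n).
\]
In particular, $u_{j+n+1}\ge t_{i+n}$. Iterating gives $\liminf_jN(u_j)/j\ge n/(n+1)$.

Both claims follow by letting $n\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Fix an integer $m\ge1$. The constants below depend only on $m$, $\epsilon$, $\nu$ and $A_{\max}$. Fix a time $t$, a state $s$, and an action $a$ that maximizes $Q_t(s,\cdot)$. Write $x_k=\pi_k(a\mid s)$. Call update $k$ a \emph{growth step} if Lemma~\ref{lem:two}(i) holds for $(s,a)$, and a \emph{gain step} otherwise.

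Suppose that the updates $t,\dots,t'-1$ contain fewer than $m$ gain steps. Their growth steps then form at most $m$ maximal runs. Let run $l$ consist of the updates $\alpha_l,\dots,\beta_l-1$. We have $\alpha_1<t+m$ and $\alpha_{l+1}-\beta_l<m$.

In case (c), $\nu_m>0$, and the first step of each run gives
\[
x_{\alpha_1+1}\ge\epsilon\,\tail(t+m)/A_{\max},\qquad x_{\alpha_{l+1}+1}\ge\epsilon\nu_m\,x_{\beta_l}.
\]
In case (a), Lemma~\ref{lem:delay}(b) gives
\[
x_{\alpha_1+1}\ge\lambda^{t+m}/A_{\max},\qquad x_{\alpha_{l+1}+1}\ge\lambda^m\,x_{\beta_l}.
\]
Within a run, Lemma~\ref{lem:delay}(a) gives $x_{\beta_l}\ge g^{\beta_l-\alpha_l-1}x_{\alpha_l+1}/C_0$. We multiply these inequalities and use $x_k\le1$ to obtain
\[
1\ge c\,e^{-\Lambda(t+m)}g^{t'-t}
\]
for a constant $c>0$. If there is no run, then $t'-t<m$, and the same bound holds for $c\le g^{-m}$. Consequently, there is a constant $C$ such that the updates $t,\dots,t'-1$ contain at least $m$ gain steps whenever $t'\ge t+R(t+m)+C$.

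Let $y=Q_t(s,a)$. By monotonicity, $Q_k(s,a)\ge y$ for $k\ge t$. At a gain step, Lemma~\ref{lem:two}(ii) and $V_{k+1}\ge V_k+h_k$ give
\[
y-V_{k+1}(s)\le(1-\epsilon\nu_0)\,(y-V_k(s)).
\]
At all other steps, $V_k(s)$ does not decrease. With $\theta=(1-\epsilon\nu_0)^m$, we obtain $V_{t'}(s)\ge(1-\theta)y+\theta V_t(s)$. This holds at every state, so \eqref{eq:bellman} gives
\[
\Delta_{t'}\le\gamma_m\Delta_t,\qquad\gamma_m=\gamma+(1-\gamma)\theta.
\]

Let $u_0=0$ and $u_{j+1}=u_j+\lceil R(u_j+m)+C\rceil$. For $u_j\le k<u_{j+1}$, we have $\Delta_k\le\gamma_m^j$ on every MDP under consideration. By Lemma~\ref{lem:clock}(a), $N(k)\le N(u_{j+1})\le(1+o(1))j$. Hence
\[
\liminf_{k\to\infty}\frac{\log(1/G(k))}{N(k)}\ge\log(1/\gamma_m).
\]
Letting $m\to\infty$ proves the upper bounds on $G(k)$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Consider a state of the chain at which go has always been strictly worse. The pooled probability of go is at most $1/2$, so it is no larger than that of stop. The update therefore moves as much mass as the probability and range of go permit. Thus the probability of go follows the sequence of Lemma~\ref{lem:delay}(c), started at $1/2$. Denote this sequence by $y_k$, and let $m_k=\sum_i\nu_iy_{k-i}$.

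Fix $p\in(0,1/2)$. Use the standard prefix of length $n_0$, and set $p_j=p$ and $\delta_{j+1}=(1-2p)\delta_j$ for $j>n_0$. By Lemma~\ref{lem:chain}, $x_j(k)=y_k$ for $k\le\sigma_{j-1}$. If $j>n_0$ and $\sigma_j$ is finite, Lemma~\ref{lem:delay}(a) gives
\begin{equation}\label{eq:recover}
p<x_j(\sigma_j)\le C_0\,g^{\sigma_j-\sigma_{j-1}}\,m_{\sigma_{j-1}}.
\end{equation}

\emph{Case (c).} By Lemma~\ref{lem:delay}(c), there is $k_0$ with $y_k=0$ for $k\ge k_0$. Hence $m_k\le\tail(k-k_0)$. By \eqref{eq:recover}, there is a constant $C$, independent of $n_0$ and $n$, such that
\[
\sigma_j\ge\sigma_{j-1}+R(\sigma_{j-1}-C)-C\qquad(j>n_0).
\]
Choose $n_0$ with $R(n_0-C)\ge C+1$. Define $u_{n_0}=n_0$ and $u_{j+1}=u_j+R(u_j-C)-C$. This sequence increases to infinity. By \eqref{eq:prefix} and the monotonicity of $R$, we have $\sigma_j\ge u_j$ for $j\ge n_0$.

Given a large $k$, take the chain whose length $n$ satisfies $u_{n-1}\le k<u_n$. Lemma~\ref{lem:clock}(b) gives $n\le(1+o(1))N(k)$. By Lemma~\ref{lem:chain},
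\[
G(k)\ge\gamma^n(1-p)\delta_n\ge3^{-n_0}\big(\gamma(1-2p)\big)^n.
\]
It follows that
\[
\limsup_{k\to\infty}\frac{\log(1/G(k))}{N(k)}\le\log\frac1{\gamma(1-2p)}.
\]
Letting $p\to0$ completes this case.

\emph{Case (a).} For every $\lambda'\in(\lambda,1)$, Lemma~\ref{lem:delay}(c) gives $m_k=O((\lambda')^k)$. The preceding argument then applies with $\lambda'$ in place of $\lambda$ in the definitions of $R$ and $N$. Letting $p\to0$ and $\lambda'\to\lambda$ gives $G(k)\ge k^{-\kappa-o(1)}$.

\emph{Case (b).} Again, $y_k=0$ for $k\ge k_0$. Take the standard prefix of length $n_0=k_0+M$, and let $n=n_0+1$. By Lemma~\ref{lem:chain} and \eqref{eq:prefix}, $x_n(k)=0$ for $k_0\le k\le k_0+M$. The pooled probability of go at state $n$ is then zero, and \eqref{eq:range} keeps it at zero forever. Hence $J^*-J(\pi_k)=\gamma^n\delta_n>0$ for all $k\ge k_0$. By monotonicity, the earlier gaps are no smaller.
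\end{proof}

\paragraph{The entries of Table~\ref{tab:rates}}

In the last two rows, $\sum_i\nu_iz^{-i}\ge z^{-t}\tail(t)\to\infty$ for every $z\in(0,1)$. Thus $\epsilon_c=0$, and case (c) applies. In the third row, $t_{j+1}^{1-\beta}-t_j^{1-\beta}\to(1-\beta)/\log g$. In the fourth row, $t_{j+1}/\log t_{j+1}-t_j/\log t_j\to\alpha/\log g$. Summing over $j$ gives the stated values of $N(k)$. The same calculation gives $N(k)=O(k/\log k)$ whenever $\tail(t)\le1/t$ for all large $t$.

\subsection{Proof of Theorem~\ref{thm:poly} and Corollary~\ref{cor:tail}}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Write $\theta=\epsilon\nu_0$, $D=D_K$ and $\xi'=\epsilon H\xi$. By \eqref{eq:range}, each update changes the action distribution at a state by at most $\epsilon$ in $\ell_1$ norm. The estimated gain is nonnegative, so $h_k\ge-\epsilon\xi$. By \eqref{eq:bellman},
\begin{equation}\label{eq:drift}
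V_{k+1}\ge V_k+h_k-\gamma\xi'\ge V_k-\xi',\qquad Q_{k+1}\ge Q_k-\xi'.
\end{equation}

Fix $0\le t\le K-D$, a state $s$, and an action $a$ that maximizes $Q_t(s,\cdot)$. If Lemma~\ref{lem:two}(i) held at all of the updates $t,\dots,t+D-1$, then
\[
\pi_{t+D}(a\mid s)\ge(1+\theta)^{D-1}\,\epsilon\,\tail(K)/|\mathcal A|>1.
\]
So it fails at one of these updates, say $k$. Applying \eqref{eq:gain} with $q=\widehat Q_k(s,\cdot)$ gives
\[
h_k(s)\ge\theta\,(A_k(s,a)-2\xi)-\epsilon\xi\ge\theta A_k(s,a)-3\epsilon\xi.
\]
Since $3\epsilon\xi+\gamma\xi'\le3\xi'$, it follows that
\[
V_{k+1}(s)\ge(1-\theta)V_k(s)+\theta Q_k(s,a)-3\xi'.
\]
We apply \eqref{eq:drift} to the other $D-1$ updates and obtain
\[
V_{t+D}(s)\ge(1-\theta)V_t(s)+\theta Q_t(s,a)-(D+2)\xi'.
\]
By \eqref{eq:bellman} and $D\ge2$, this gives $\Delta_{t+D}\le(1-\theta/H)\Delta_t+2D\xi'$. We iterate over the $\lfloor K/D\rfloor$ consecutive blocks that end at time $K$, starting from a gap of at most one. The accumulated error is at most $2D\xi'H/\theta=2DH^2\xi/\nu_0$, which proves the bound.
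\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
The weights $\omega_i=4/((i+1)(i+2)(i+3))$ have tail $2/((t+1)(t+2))$ at integers $t\ge0$. Summing the tail gives $\E_{i\sim\omega}[i+1]=2$, and $\sum_i\omega_i^2\le\omega_0=2/3$. The first two claims follow by linearity and convexity.

Moreover, $\tail(K)\ge\zeta/(K+1)^2$ and $1/\epsilon\le L$. Hence, for $K\ge1$,
\[
D_K=O\Big(\frac1{\epsilon\nu_0}\log\frac{2|\mathcal A|LK}{\zeta}\Big).
\]
Theorem~\ref{thm:poly} now gives $\Delta_K\le\delta$ whenever $K\ge CL\log(2|\mathcal A|LK/\zeta)$, where $C$ is an absolute constant. This holds when $K$ is a sufficiently large constant multiple of $L\log(2|\mathcal A|L/\zeta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}

\begin{proof}
Since $\rho_0$ has full support, all visitation probabilities in \eqref{eq:original} are positive. At a state with two actions of different value, let $z$ be the signed mass moved to the better action. The better action has a nonnegative advantage and the other has a nonpositive advantage. Hence every term of either objective is nondecreasing in $z$.

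(a) The closest maximizer has $z\ge0$, so \eqref{eq:prefix} applies. Take the standard prefix of length $n_0=\lceil1/\epsilon\rceil+M$, let $n=n_0+1$, and let $\rho_0$ be uniform. At state $n$, go is strictly worse for all $k<n_0$.

During this time, every past policy gives stop a probability of at least $1/2$. If $x_n(k)>0$, then stop has a positive advantage, so both objectives increase strictly up to $z=\epsilon/2$. Each update therefore moves at least $\min\{x_n(k),\epsilon/2\}$. It follows that $x_n(k)=0$ for $\lceil1/\epsilon\rceil\le k\le n_0$.

From then on, only stop appears in the objective at state $n$, and its advantage is zero. The objective at this state is constant, so the closest maximizer never moves again. The gap in $J$ remains at least $\rho_0(n)\gamma^n\delta_n$. At the finitely many earlier times, $x_n(k)\le1/2$, so the gap is positive there as well.

(b) Since $M=\infty$, we have $\mu_k>0$ everywhere. Every maximizer of the pooled objective therefore satisfies $h_k(s)\ge F_k(\pi_{k+1},\mu_k;s)\ge0$.

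We claim that the conclusion of Lemma~\ref{lem:two} still holds. If $A_k(s,a)\le0$, then (ii) is immediate. Suppose that $A_k(s,a)>0$ and that (i) fails. Moving a small mass $u$ to $a$ from an action $a'$ of smaller value would increase the objective by at least
\[
u\,\big(A_k(s,a)-\max\{A_k(s,a'),0\}\big)>0.
\]
Thus $\pi_{k+1}(\cdot\mid s)$ gives no mass to such actions, and $h_k(s)\ge A_k(s,a)$. This proves the claim. For $\xi=0$, the proof of Theorem~\ref{thm:poly} uses only this conclusion and $h_k\ge0$, so its bound applies.

Finally, consider the original objective on a two-action MDP. Fix a state at which $a$ is strictly better than $a'$ and $\pi_k(a'\mid s)>0$. The uniform policy has weight $\tail(k)>0$, so the objective increases strictly up to $z=\epsilon/2$. Every maximizer therefore has
\[
z\ge\min\{\pi_k(a'\mid s),\epsilon/2\}\ge\tfrac\epsilon2\,\pi_k(a'\mid s).
\]
This gives $h_k(s)\ge\frac\epsilon2\max_aA_k(s,a)$.

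At the remaining states, $\max_aA_k(s,a)=0$. If the two actions have equal value, then $h_k(s)=0$. Otherwise, moving mass to the worse action strictly lowers the term of the uniform policy, so again $h_k(s)=0$. By \eqref{eq:bellman}, $\Delta_{k+1}\le(1-\epsilon/(2H))\Delta_k$.
\end{proof}

\end{document}
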